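# The Minimax Rate of Layer-Wise Federated Learning with Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a round of synchronous federated learning (FL) ends at a deadline, a slow user holds gradients only for the last layers of the model. Straggler-aware layer-wise FL (SALF) aggregates these partial gradients. Its $\mathcal O(1/t)$ guarantee assumes bounded gradients and uniformly distributed backpropagation depths, and it does not vanish as the number of users grows. We determine the optimal rate of this problem for smooth strongly convex objectives, allowing each user its own depth distribution, smoothness matrix and layer-wise noise levels. We give an accelerated algorithm that uses one truncated stochastic gradient per user and round, and needs no bound on the gradients or on data heterogeneity. A lower bound for all randomized learners shows that its number of rounds is optimal up to a universal constant. The delay caused by the first $l$ layers is governed by a Schur complement, which measures the curvature that the later layers leave unexplained. As a consequence, partial gradients have no minimax advantage over dropping stragglers under the standard scalar assumptions, but can save a factor proportional to the number of layers in structured models.

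## I. Introduction

Federated learning trains a shared model on data that stays with its owners [1]. In its synchronous form, a server collects updates once per round, so low latency requires a deadline. Users who miss the deadline, called *stragglers*, are usually dropped. The resulting procedure is then analyzed as FL with partial participation [2].

Lang, Cohen and Shlezinger [3] observed that backpropagation runs from the output to the input, so an interrupted user still has the gradients of the last layers. Their algorithm, SALF, averages each layer over the users that reached it. Consider $U$ users, $L$ layers, uniformly distributed depths, and $\rho_c$-strongly convex objectives with condition number $\kappa$. The error bound of [3, Thm. III.1] contains a term of order at least $\kappa LG^2/(\rho_ct)$, where $G^2$ bounds the second moment of the stochastic gradients. The follow-up ADEL-FL [4] optimizes deadlines and batch sizes, and retains a variance term of order $LG^2$. Neither term vanishes as $U$ grows, and both bounds depend on data heterogeneity. Moreover, no finite $G$ is valid on the whole space for a strongly convex objective [5].

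Several other lines of work cover parts of the problem. Weaker variance conditions for users who return whole gradients are studied in [6]. Gradient memories remove the variance caused by observing only some coordinates [7], [8]. Nested layer sampling is analyzed for a single machine in [12], [13]. Random gradient extrapolation [11] accelerates distributed stochastic optimization, using whole gradients and growing mini-batches.

The closest results come from compressed communication. He, Huang and Yuan [10] show that independent unbiased compressors with variance parameter $\omega$ lead to about $(\omega+\sqrt\kappa+\omega\sqrt{\kappa/U})\log(1/\varepsilon)$ rounds. They assume exact gradients, describe curvature by one scalar, and prove their lower bound for linear-span methods. ADIANA+ of Safaryan, Hanzely and Richtárik [9] exploits smoothness matrices. It needs exact gradients at two points per round, and multiplies them by an inverse square root of the smoothness matrix. A straggler generally cannot perform this multiplication.

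In this work we characterize the number of rounds needed to reduce an initial gap $\Delta$ to an expected error $\varepsilon$. Up to universal constants, it equals

$$
T_{\rm cov}+N\log\frac{\Delta}{\varepsilon}+\frac{V}{\rho_c\,\varepsilon}. \tag{1}
$$

Here $T_{\rm cov}$ is the median time until every user has finished one backward pass. The quantity $V$ weights the noise of each layer by the inverse probability of reaching it. The quantity $N$ is determined by the average curvature and by the worst pair of a user and a cut between layers, through a Schur complement.

The algorithm attaining (1) has two ingredients. Each user predicts the missing layers of its gradient from the computed ones. It also evaluates its gradient at a slightly shifted model, and the descent produced by this shift offsets the variance caused by outdated layers.

Section II describes the model. Section III presents the algorithm and the matching bounds. Section IV evaluates them in examples, and Section V concludes. The longer proofs are in the Appendix.

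We write $\|\cdot\|$ for the Euclidean norm of a model or gradient and for the spectral norm of a symmetric matrix, and set $\|x\|_A^2=\langle x,Ax\rangle$. The operator $\operatorname{avg}_u$ stands for $\frac1U\sum_{u=1}^U$, and $\asymp$ denotes equality up to universal constant factors.

## II. System Model

We first state the learning task, and then specify what can be observed before the deadline.

### A. Federated Learning

The model $w\in\mathbb R^m$ is divided into $L$ nonempty layers, numbered from the input to the output. User $u$ has an objective $F_u$, and the goal is to approach

$$
w_{\rm opt}=\arg\min_w F(w),\qquad F=\operatorname{avg}_uF_u .
$$

We place the initial model at the origin and assume $F(0)-F(w_{\rm opt})\le\Delta$. In each round, user $u$ draws a fresh sample $i_t^u$ and starts computing one stochastic gradient $\nabla F_u(\cdot\,;i_t^u)$.

### B. System Heterogeneity

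As in [3], user $u$ reaches a random depth $d_t^u\in\{1,\dots,L+1\}$ and obtains layers $d_t^u,\dots,L$ of its stochastic gradient. Depth $L+1$ yields nothing. Let

$$
q_{u,l}=\mathbb P[d_t^u\le l],\qquad 0<q_{u,1}\le\dots\le q_{u,L}\le1 .
$$

The uniform law of [3] is $q_{u,l}=l/(L+1)$. For independent depths, the probability that some user finishes no backward pass in $T$ rounds is

$$
\pi_T=1-\prod_{u=1}^U\big(1-(1-q_{u,1})^T\big).
$$

We set $T_{\rm cov}=\min\{T:\pi_T\le1/2\}$.

A *learner* chooses one evaluation point per user in each round, and then observes the depths and the partial gradients. It does not observe the samples themselves. Its choices and its final output may be arbitrary randomized functions of all earlier observations of all users. SALF and the dropping of stragglers are both learners in this sense.

## III. Accelerated Layer-Wise FL

Subsection III-A defines *accelerated layer-wise FL with offsets* (ALFO). Subsection III-B gives its convergence bound and the converse, and Subsection III-C interprets them.

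### A. ALFO Algorithm

Let $M_u\succ0$ bound the curvature of $F_u$, in the sense of AS1 below. For $1\le l<L$, split a vector as $x=(x_{\le l},x_{>l})$, and let $M_{11},M_{12},M_{21},M_{22}$ be the corresponding blocks of $M_u$. Define

$$
R_{u,l}\,x=\big(x_{\le l}-M_{12}M_{22}^{-1}x_{>l},\;0\big),\qquad
S_{u,l}=M_{11}-M_{12}M_{22}^{-1}M_{21}. \tag{2}
$$

Set also $R_{u,0}=0$, $R_{u,L}=I$ and $S_{u,L}=M_u$. Thus $R_{u,l}x$ is the residual left after predicting the first $l$ layers of $x$ from the others, and $S_{u,l}$ is a Schur complement.

Each user divides the layers into consecutive groups ending at $l_1<l_2<\dots$, with $l_0=0$. Group $j$ has a probability $p_{u,j}$ and, in every round, an indicator $\chi_{u,j}$ of whether it is used. There are two cases.

- If all $M_u$ are block diagonal with respect to the layers, each layer is a group. We take $p_{u,j}=q_{u,j}$, $\chi_{u,j}=\mathbf 1\{d_t^u\le j\}$ and $(c_1,c_2)=(1,1)$.
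- Otherwise, round each $q_{u,l}$ down to a power of $1/2$. Layers with the same rounded value $p_{u,j}$ form a group. After reaching depth $d$, the user draws $\omega$ uniformly from $(q_{u,d-1},q_{u,d}]$, where $q_{u,0}=0$ and $q_{u,L+1}=1$. We take $\chi_{u,j}=\mathbf 1\{\omega\le p_{u,j}\}$ and $(c_1,c_2)=(6,16)$.

Given step sizes $\theta_t\in(0,1)$, put

$$
P_{u,j}=R_{u,l_j}-R_{u,l_{j-1}},\qquad
A_{u,t}=\frac{8c_1\theta_t^2}{\rho_cU}\sum_j\frac{P_{u,j}^TP_{u,j}}{p_{u,j}^2}. \tag{3}
$$

In the block-diagonal case, $P_{u,j}$ selects layer $j$ and $A_{u,t}$ multiplies each layer by a scalar.

*1) Users Local Training:* The server stores the model $w_t$ and an auxiliary vector $z_t$, and broadcasts $y_t=(1-\theta_t)w_t+\theta_tz_t$. User $u$ stores a gradient memory $h_{u,t}$ and an offset $o_{u,t}$. It runs backpropagation at $y_{u,t}=y_t+(1-\theta_t)o_{u,t}$ and forms

$$
r_{u,j}=\chi_{u,j}P_{u,j}\big(\nabla F_u(y_{u,t};i_t^u)-\rho_cy_{u,t}-h_{u,t}\big),\qquad r_u=\sum_jr_{u,j}. \tag{4}
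$$

Lemma 2 shows that this requires only the computed layers. The user then sets

$$
h_{u,t+1}=h_{u,t}+r_u,\qquad o_{u,t+1}=(1-\theta_t)o_{u,t}-A_{u,t}r_u . \tag{5}
$$

It uploads its indicators and the computed layers of the vector in parentheses in (4).

*2) Server Aggregation:* The server recovers the $r_{u,j}$, keeps track of the average memory, and computes

$$
\begin{aligned}
\hat g_t&=\operatorname{avg}_u\Big(h_{u,t}+\sum_j\frac{r_{u,j}}{p_{u,j}}\Big),\\
z_{t+1}&=(1-\theta_t)z_t-\frac{\theta_t}{\rho_c}\hat g_t,\\
w_{t+1}&=(1-\theta_t)w_t+\theta_tz_{t+1}.
\end{aligned} \tag{6}
$$

> **Algorithm 1: ALFO**
>
> **Initialization:** For $T_0$ rounds, all users evaluate at the origin. User $u$ stores its first complete stochastic gradient as $h_{u,0}$ and uploads it. If some user has none, return $w_t=0$ for all $t$. Otherwise set $w_0=z_0=o_{u,0}=0$.
>
> For $t=0,1,\dots$:
>
> 1. **Users side:** Backpropagate at $y_{u,t}$ until the deadline, apply (4)–(5), and upload.
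> 2. **Server side:** Apply (6) and broadcast $y_{t+1}$.
>
> **Result:** The global model $w_t$.

Several components are borrowed. The memory update is the sketch-and-project step of SEGA [7], in the metric used in [9]. The estimator $\hat g_t$ is a linear form of augmented inverse probability weighting for monotone missing data [14]. It can also be viewed as the estimator of [9] with a triangular factor in place of the symmetric square root. The server recursion is a standard form of Nesterov's acceleration [15]. User-specific evaluation points appear in [11], and the offset plays the role of the gradient step in accelerated coordinate descent [16]. Our analysis rests on coupling the offset and the memory through the same matrix $A_{u,t}$.

### B. Analysis

*1) Analysis Assumptions:* We use the following conditions.

- **AS1.** For all $u$, $w$ and $x$,
$$
\tfrac{\rho_c}2\|x\|^2\le F_u(w+x)-F_u(w)-\langle\nabla F_u(w),x\rangle\le\tfrac12\|x\|_{M_u}^2 .
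$$
- **AS2.** At every $w$, the noise $\xi_u=\nabla F_u(w;i_t^u)-\nabla F_u(w)$ has mean zero and satisfies
$$
\mathbb E\|R_{u,l}\,\xi_u\|^2\le\sigma_{u,1}^2+\dots+\sigma_{u,l}^2,\qquad l=1,\dots,L .
$$
- **AS3.** All samples and depths are mutually independent. The probabilities $q_{u,l}$ are known and do not depend on $t$.

These conditions contain those of [3]. To see this, take $M_u=\rho_sI$, the uniform depth law, $\sigma_{u,1}=\sigma_u$, and $\sigma_{u,l}=0$ for $l>1$. The gradient bound of [3] is not needed.

Any noise of bounded variance satisfies AS2 with suitable constants. If its covariance is at most $\alpha M_u$, the right-hand side may be taken as $\alpha\operatorname{tr}S_{u,l}$. Regularized logistic regression, with its usual smoothness matrix, has $\alpha=4$.

With $\bar\rho=\|\operatorname{avg}_uM_u\|$, the two quantities in (1) are

$$
N=\max\left\{\sqrt{\frac{\bar\rho}{\rho_c}},\ \ \max_u\frac1{q_{u,1}},\ \ \max_{u,l}\frac1{q_{u,l}}\sqrt{\frac{\|S_{u,l}\|}{U\rho_c}}\right\},
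\qquad
V=\frac1{U^2}\sum_{u=1}^U\sum_{l=1}^L\frac{\sigma_{u,l}^2}{q_{u,l}} . \tag{7}
$$

*2) Stragglers Statistical Modelling:* The first lemma records the geometry induced by the order of backpropagation.

**Lemma 1.** *For each $u$, the $P_{u,j}$ are mutually orthogonal projections in the inner product $\langle x,M_u^{-1}y\rangle$, and they sum to $I$. The vector $P_{u,j}x$ depends only on layers $l_{j-1}+1,\dots,L$ of $x$, and*

$$
\|P_{u,j}x\|^2\le\|S_{u,l_j}\|\,\|P_{u,j}x\|^2_{M_u^{-1}} .
$$

*Proof:* By (2), $x-R_{u,l}x=M_u(0,M_{22}^{-1}x_{>l})$. This vector depends only on $x_{>l}$, and is $M_u^{-1}$-orthogonal to the subspace of vectors supported on the first $l$ layers. Hence $R_{u,l}$ is the $M_u^{-1}$-orthogonal projection onto that subspace. The subspaces are nested, which gives the first claim.

The second claim follows from $P_{u,j}=(I-R_{u,l_{j-1}})-(I-R_{u,l_j})$. Finally, $P_{u,j}x$ is supported on the first $l_j$ layers, and the corresponding block of $M_u^{-1}$ is $S_{u,l_j}^{-1}$. ∎

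The next two lemmas give the mean and the variance of the aggregate. Write $f_u=F_u-\frac{\rho_c}2\|\cdot\|^2$.

**Lemma 2 (Unbiasedness).** *Under AS2–AS3, we have $\mathbb E[\chi_{u,i}\chi_{u,j}]=\min\{p_{u,i},p_{u,j}\}$ for all $i,j$, and (4) uses only computed layers. Given the past, $\hat g_t$ has mean $\operatorname{avg}_u\nabla f_u(y_{u,t})$.*

*Proof:* See Appendix A. ∎

**Lemma 3 (Bounded variance).** *Under AS2–AS3, for every $u$ and every fixed vector $x$,*

$$
\mathbb E\Big\|\sum_j\frac{\chi_{u,j}}{p_{u,j}}P_{u,j}x\Big\|^2\le c_1\sum_j\frac{\|P_{u,j}x\|^2}{p_{u,j}},
\qquad
\sum_j\frac{\mathbb E\|P_{u,j}\xi_u\|^2}{p_{u,j}}\le c_2\sum_l\frac{\sigma_{u,l}^2}{q_{u,l}} . \tag{8}
$$

*Proof:* See Appendix B. ∎

*3) Convergence Bound:* We use a constant step size followed by a decreasing one, as in [17].

**Theorem III.1.** *Assume AS1–AS3, and fix integers $T_0,t_0\ge0$. Set $\gamma=64N$ and $\theta_t=2/(\gamma+\max\{t-t_0,0\})$. For every $t\ge t_0$, the model produced by ALFO after $T_0+t$ rounds satisfies*

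$$
\mathbb E[F(w_t)]-F(w_{\rm opt})\le
\Delta\,\pi_{T_0}
+\frac{4\Delta\,\gamma^2\,e^{-t_0/(32N)}}{(\gamma+t-t_0)^2}
+\frac{56\,c_1c_2\,V}{\rho_c\,(\gamma+t-t_0)} . \tag{9}
$$

*Proof:* See Appendix C. ∎

*4) Matching Lower Bound:* The bound (9) does not depend on the dimension, so, as usual in first-order complexity, we compare it with learners on wide models. The *width-$n$ version* of a configuration replaces each parameter by $n$ parameters in the same layer. The model is then a matrix $W\in\mathbb R^{m\times n}$ with the Frobenius norm, and $M_u$ and $R_{u,l}$ act by left multiplication. This leaves $N$, $V$ and $\pi_T$ unchanged. Define the minimax error after $T$ rounds by

$$
\mathcal E_T=\sup_{n\ge1}\ \inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\big[F(\widehat W)-\min F\big].
$$

The instances are all objectives and stochastic gradients that satisfy AS1–AS3 with the given parameters and have initial gap at most $\Delta$.

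**Theorem III.2.** *Suppose that $M_u\succeq2\rho_cI$ for all $u$, and let $c_0=e^{-6}/40$. For all depth laws, all noise levels and all $T\ge1$,*

$$
\mathcal E_T\ge\max\left\{\frac{\Delta\,\pi_T}2,\ \ c_0\Delta\,e^{-12T/N},\ \ \frac14\min\Big\{\Delta,\frac V{8\rho_cT}\Big\}\right\}. \tag{10}
$$

*Proof:* See Appendix D. ∎

**Corollary III.3.** *Under the conditions of Theorem III.2, for every $0<\varepsilon\le c_0^2\Delta$,*

$$
\min\{T\ge1:\mathcal E_T\le\varepsilon\}\ \asymp\ T_{\rm cov}+N\log\frac\Delta\varepsilon+\frac V{\rho_c\varepsilon},
$$

*and ALFO attains this order.*

*Proof:* If $\mathcal E_T\le\varepsilon$, the three terms of (10) give $T\ge T_{\rm cov}$, $T\ge\frac N{24}\log(\Delta/\varepsilon)$ and $T\ge V/(32\rho_c\varepsilon)$.

Conversely, $\pi_{T_{\rm cov}}\le1/2$ implies $\sum_u(1-q_{u,1})^{T_{\rm cov}}\le\log2$. Since $q_{u,1}\ge1/N$, a union bound gives $\pi_k\le e^{-(k-T_{\rm cov})/N}$ for $k\ge T_{\rm cov}$. Apply (9) with $T_0=t_0=k$ and $t=2k$. Each term is at most $\varepsilon/3$ once $k$ exceeds a universal multiple of (1). ∎

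### C. Discussion

**Comparison with SALF.** The $1/t$ coefficient in [3] is at least $2\kappa C/\rho_c$, where the constant $C$ defined there satisfies $C\ge4LG^2\max\{1,(L+1)/U\}$. In that setting one may take $\sigma_u\le G$, so that $V\le(L+1)G^2/U$. Theorem III.1 therefore reduces the coefficient by a factor of order at least $\kappa\max\{U,L\}$. It also removes the heterogeneity term, and gives an exponentially small error when the gradients are exact.

**Why the aggregation rule must change.** No deterministic step sizes $\eta_t$ give SALF such a guarantee. Take exact gradients and $F_u(w)=\frac{\rho_c}2\|w\|^2-b_u\langle e,w\rangle$, where $e$ is a unit vector in layer 1 and the $b_u$ are not all equal. Under the uniform depth law, the error $x_t$ of SALF along $e$ obeys

$$
x_{t+1}=(1-\eta_t\rho_c\psi_t)\,x_t+\eta_t\psi_t(\bar b_t-\operatorname{avg}_ub_u).
$$

Here $\bar b_t$ is the average over the users reaching layer 1, and $\psi_t$ is the indicator that there is such a user, normalized to have mean one. Given the number of these users, the last term is centered.

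Put $a_t=\mathbb Ex_t^2$ and $v=\rho_c^{-2}\,\mathbb E[\psi_t^2(\bar b_t-\operatorname{avg}_ub_u)^2]>0$. Then

$$
a_{t+1}\ge(1-\eta_t\rho_c)^2a_t+(\eta_t\rho_c)^2v\ge\frac{a_tv}{a_t+v}.
$$

For $a_0>0$ this gives $a_t\ge(1/a_0+t/v)^{-1}$. The value of $v$ can be made arbitrarily large without changing $F$.

**Scope.** Like [3], the analysis concerns strongly convex objectives and known, independent depth laws. The numerical constants are not optimized. We count rounds only. With diagonal $M_u$, the extra work is $\mathcal O(m)$ per user and round, while a dense $M_u$ requires matrix–vector products. Optimality refers to the class AS1–AS3, and finer knowledge of the noise may allow faster learning.

## IV. Case Study

We now evaluate Corollary III.3 analytically under the uniform depth law. We take $L\ge2$, a common matrix $M_u=M$ with $\|M\|=\rho_s$, and $\kappa=\rho_s/\rho_c\ge2$. Here $T_{\rm cov}\asymp L\log(2U)$.

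A learner that discards incomplete backward passes faces the depth law $q_{u,l}=1/(L+1)$ for all $l$. The corollary therefore also gives the optimal complexity of dropping stragglers, with

$$
N_{\rm drop}\asymp L+\sqrt\kappa+L\sqrt{\kappa/U},\qquad V_{\rm drop}=\frac{L+1}{U^2}\sum_{u,l}\sigma_{u,l}^2 .
$$

### A. Scalar Assumptions

For $M=\rho_sI$ and total variances $\sigma_u^2$, as in [3], the optimal number of rounds is of order

$$
L\log(2U)+\Big(L+\sqrt\kappa+L\sqrt{\kappa/U}\Big)\log\frac\Delta\varepsilon+\frac{L\sum_u\sigma_u^2}{\rho_cU^2\varepsilon}.
$$

The middle term is the expression of [10] with $\omega=L$. In this case $N\asymp N_{\rm drop}$ and $V=V_{\rm drop}$. Scalar assumptions allow all the difficulty to lie in layer 1, so they cannot explain the benefit of partial gradients.

### B. Layer-Dependent Noise and Curvature

If $\sigma_{u,l}^2=\sigma^2/L$, then $V\asymp\sigma^2\log(L)/U$, whereas $V_{\rm drop}\asymp\sigma^2L/U$. The statistical price of the deadline falls from $L$ to $\log L$.

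Next, let $M$ equal $\rho_s(l/L)^2I$ on layer $l$, with $\kappa\ge2L^2$. Then $\|S_{u,l}\|=\rho_s(l/L)^2$ and $N\asymp\sqrt\kappa$, as if there were no deadline. For these parameters, the guarantee of ADIANA+ [9] has the factor $\sqrt\kappa+\sqrt{L\kappa}\,U^{-1/4}$ in place of $N$.

### C. Coupled Layers

Take one parameter per layer before widening, and let $M=2\rho_cI+\alpha\mathbf 1\mathbf 1^T$ with $\alpha=(\rho_s-2\rho_c)/L$. For $l<L$,

$$
S_{u,l}=2\rho_c\Big(I+\frac{\alpha}{2\rho_c+(L-l)\alpha}\mathbf 1\mathbf 1^T\Big),\qquad\|S_{u,l}\|\le\frac{2\rho_cL}{L-l}.
$$

Since $l^2(L-l)\ge L/2$, each such cut contributes at most $2(L+1)$ to (7). Hence $N\asymp L+\sqrt\kappa$. For $\kappa\ge L^2$, this is smaller than $N_{\rm drop}$ by a factor of order $1+L/\sqrt U$.

Replacing $M$ by a diagonal upper bound loses part of this gain. Any such bound has first entry at least $\rho_s/L$, which forces $N\ge\sqrt{L\kappa/U}$.

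## V. Conclusions

We determined, up to universal constants, the round complexity of strongly convex FL from truncated backpropagation. It is the sum of a coverage time, an accelerated term governed by Schur complements, and a layer-weighted noise term. ALFO attains it without assumptions on gradient size or data similarity. The same formula shows when the partial work of stragglers is useful and how many rounds it saves.

## Appendix

The user index is omitted when a single user is considered.

### A. Proof of Lemma 2

In the block-diagonal case, the claims about the indicators follow from their definition. Otherwise, $\omega$ is uniform on $(0,1]$, and $d\le l$ holds exactly when $\omega\le q_l$. This gives $\mathbb E[\chi_i\chi_j]=\min\{p_i,p_j\}$.

If $\chi_j=1$, then $\omega\le p_j\le q_{l_{j-1}+1}$, so layers $l_{j-1}+1,\dots,L$ were computed. By Lemma 1, these layers determine $r_j$.

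Finally, the indicators are independent of the sample. Hence

$$
\mathbb E\sum_j\frac{r_j}{p_j}=\sum_jP_j\big(\nabla f_u(y_{u,t})-h_{u,t}\big)=\nabla f_u(y_{u,t})-h_{u,t}. \qquad∎
$$

### B. Proof of Lemma 3

In the block-diagonal case, the vectors $P_jx$ are orthogonal, so the first inequality is an equality. The second follows from AS2 by summation by parts, because $1/q_l$ is positive and nonincreasing in $l$.

In the general case, $p_{j+1}\ge2p_j$. Put $a_j=\|P_jx\|/\sqrt{p_j}$. By Lemma 2, the first left-hand side in (8) equals

$$
\sum_{i,j}\frac{\langle P_ix,P_jx\rangle}{\max\{p_i,p_j\}}\le\sum_{i,j}2^{-|i-j|/2}a_ia_j\le\Big(1+\frac2{\sqrt2-1}\Big)\sum_ja_j^2\le6\sum_ja_j^2 .
$$

By (3) and AS2, $\mathbb E\|P_j\xi\|^2\le4\sum_{l\le l_j}\sigma_l^2$. If layer $l$ belongs to group $i$, then $\sum_{j\ge i}1/p_j\le2/p_i\le4/q_l$. Exchanging the order of summation gives the second inequality with $c_2=16$. ∎

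### C. Proof of Theorem III.1

The initialization fails with probability $\pi_{T_0}$, and the error is then at most $\Delta$. We condition on its success. This event depends only on the initial depths, so $h_{u,0}=\nabla f_u(0)+\xi_u$ with $\xi_u$ as in AS2.

**Preliminaries.** Let $g_u^*=\nabla f_u(w_{\rm opt})$ and

$$
D_u(x)=f_u(x)-f_u(w_{\rm opt})-\langle g_u^*,x-w_{\rm opt}\rangle .
$$

Optimality of $w_{\rm opt}$ gives

$$
\operatorname{avg}_ug_u^*=-\rho_cw_{\rm opt},\qquad F(w)-F(w_{\rm opt})=\operatorname{avg}_uD_u(w)+\tfrac{\rho_c}2\|w-w_{\rm opt}\|^2. \tag{C.1}
$$

Each $D_u$ is convex and $M_u$-smooth, and it vanishes at $w_{\rm opt}$ together with its gradient. The standard inequality for smooth convex functions [15, Thm. 2.1.5], after the change of variables $M^{1/2}$, reads

$$
D(x)\ge D(y)+\langle\nabla D(y),x-y\rangle+\tfrac12\|\nabla D(x)-\nabla D(y)\|_{M^{-1}}^2 . \tag{C.2}
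$$

In particular, $\|\nabla D(x)\|^2_{M^{-1}}\le2D(x)$.

We have $\theta_t\le1/(32N)$ and $p_j\ge q_{l_j}/2$. Lemma 1 and (7) then give $\|x\|_{A_t}^2\le32c_1\theta_t^2N^2\|x\|^2_{M^{-1}}$. Since the $P_j$ sum to $I$, the matrix $A_t$ is positive definite. Therefore

$$
0\prec A_t\preceq\tfrac14M^{-1},\qquad\|A_tx\|_M^2\le\tfrac14\|x\|_{A_t}^2 . \tag{C.3}
$$

Define

$$
Q_{u,t}(x)=\frac{8c_1\theta_t^2}{\rho_cU}\sum_j\frac{\|P_{u,j}x\|^2}{p_{u,j}} .
$$

From $p_j\ge1/(2N)\ge16\theta_t$ and Lemma 3, we get

$$
16\theta_t\|x\|_{A_{u,t}}^2\le Q_{u,t}(x),\qquad\operatorname{avg}_u\mathbb E\,Q_{u,t}(\xi_u)\le\frac{8c_1c_2\theta_t^2V}{\rho_c}. \tag{C.4}
$$

Set $\theta_{-1}=\theta_0$, and introduce

$$
x_{u,t}=w_t+o_{u,t},\qquad\hat h_{u,t}=h_{u,t}+A_{u,t-1}^{-1}o_{u,t},
$$

$$
H_{u,t}=\tfrac12\|h_{u,t}-g_u^*\|^2_{A_{u,t-1}}+\tfrac12\|\hat h_{u,t}-g_u^*\|^2_{A_{u,t-1}} .
$$

The potential is

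$$
\Psi_t=\operatorname{avg}_u\big[D_u(x_{u,t})+H_{u,t}\big]+\tfrac{\rho_c}2\|z_t-w_{\rm opt}\|^2+\tfrac{\rho_c}2\|w_t-w_{\rm opt}\|^2 .
$$

In Steps 1–3 we fix a round $t$, condition on the past, omit $t$, and mark the next iterate by $+$. For each user, write

$$
e_u=\nabla f_u(y_u)-g_u^*,\qquad\delta_u=\nabla f_u(y_u)-h_u .
$$

Then $h_u-g_u^*=e_u-\delta_u$ and $r_{u,j}=\chi_{u,j}P_{u,j}(\delta_u+\xi_u)$. Let also $\zeta=z-w_{\rm opt}$.

**Step 1: Local objectives.** The updates give

$$
y_u=(1-\theta)x_u+\theta z,\qquad x_u^+=y_u+\theta(z^+-z)-A_ur_u .
$$

Apply convexity between $y_u$ and $x_u$ with weight $1-\theta$, and (C.2) between $y_u$ and $w_{\rm opt}$ with weight $\theta$. This yields

$$
D(y_u)\le(1-\theta)D(x_u)+\theta\langle e,\zeta\rangle-\tfrac\theta2\|e\|_{M^{-1}}^2 .
$$

Smoothness at $y_u$, the inequality $\frac12\|a-b\|_M^2\le\|a\|_M^2+\|b\|_M^2$, and (C.3) now give

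$$
\begin{aligned}
D(x_u^+)\le{}&(1-\theta)D(x_u)+\theta\langle e,\zeta^+\rangle+\theta^2\|z^+-z\|_M^2\\
&-\tfrac\theta2\|e\|_{M^{-1}}^2-\langle e,Ar\rangle+\tfrac14\|r\|_A^2 .
\end{aligned} \tag{C.5}
$$

**Step 2: Memories.** Let $\lambda=(1-\theta_t)\theta_{t-1}^2/\theta_t^2$. This equals $1-\theta$ while the step size is constant. Afterwards it equals $k(k-2)/(k-1)^2$, where $k=2/\theta$. In both cases $1-\theta\le\lambda\le1$.

By (5), $\hat h^+=\lambda\hat h+(1-\lambda)h$. Since $\lambda A_t=(1-\theta)A_{t-1}$, convexity gives

$$
\|\hat h^+-g^*\|_{A_t}^2\le(1-\theta)\|\hat h-g^*\|_{A_{t-1}}^2+\theta\|h-g^*\|_{A_t}^2 .
$$

Expanding $\|h+r-g^*\|_{A_t}^2$ and using $A_t\preceq A_{t-1}$, we obtain

$$
H^+\le(1-\theta)H+\theta\|e-\delta\|_A^2+\langle e-\delta,Ar\rangle+\tfrac12\|r\|_A^2 . \tag{C.6}
$$

By (C.3) and (C.4),

$$
\theta\|e-\delta\|_A^2\le\tfrac\theta2\|e\|_{M^{-1}}^2+\tfrac18Q(\delta).
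$$

Lemma 1 gives $P_jr=r_j$, and hence

$$
\mathbb E\langle\delta,Ar\rangle=Q(\delta),\qquad\mathbb E\|r\|_A^2=Q(\delta)+\mathbb E\,Q(\xi).
$$

When (C.5) and (C.6) are added, the terms $\langle e,Ar\rangle$ cancel. This cancellation is the purpose of the offset. We are left with

$$
\begin{aligned}
\mathbb E[D(x_u^+)+H^+]\le{}&(1-\theta)\big(D(x_u)+H\big)+\mathbb E\big[\theta\langle e,\zeta^+\rangle+\theta^2\|z^+-z\|_M^2\big]\\
&-\tfrac18Q(\delta)+\tfrac34\mathbb E\,Q(\xi).
\end{aligned} \tag{C.7}
$$

**Step 3: Server.** Let $\bar e=\operatorname{avg}_ue_u$ and $\nu=\hat g-\mathbb E\hat g$. The users' contributions to $\nu$ are independent and centered. Applying Lemma 3 conditionally on the samples gives

$$
\frac{\theta^2}{\rho_c}\mathbb E\|\nu\|^2\le\tfrac18\operatorname{avg}_u\big[Q_u(\delta_u)+\mathbb E\,Q_u(\xi_u)\big]. \tag{C.8}
$$

By (6), Lemma 2 and (C.1), $\zeta^+=(1-\theta)\zeta-\frac\theta{\rho_c}(\bar e+\nu)$. Take the inner product with $\rho_c\zeta^+$ and use $\mathbb E\langle\nu,\zeta^+\rangle=-\frac\theta{\rho_c}\mathbb E\|\nu\|^2$. This gives

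$$
\theta\,\mathbb E\langle\bar e,\zeta^+\rangle=\tfrac{\rho_c(1-\theta)}2\big(\|\zeta\|^2-\mathbb E\|z^+-z\|^2\big)-\tfrac{\rho_c(1+\theta)}2\mathbb E\|\zeta^+\|^2+\tfrac{\theta^2}{\rho_c}\mathbb E\|\nu\|^2 . \tag{C.9}
$$

We also have

$$
\theta^2\bar\rho\le\frac{\rho_c}{1024}\le\frac{\rho_c(1-\theta)}2,\qquad
\|w^+-w_{\rm opt}\|^2\le(1-\theta)\|w-w_{\rm opt}\|^2+\theta\|\zeta^+\|^2 .
$$

Average (C.7) over the users, and substitute (C.8), (C.9) and these two inequalities. The terms $Q_u(\delta_u)$ cancel, and the noise terms sum to $\frac78\operatorname{avg}_u\mathbb E\,Q_u(\xi_u)$. By (C.4),

$$
\mathbb E\Psi_{t+1}\le(1-\theta_t)\,\mathbb E\Psi_t+B\theta_t^2,\qquad B=\frac{7c_1c_2V}{\rho_c}. \tag{C.10}
$$

**Step 4: Solving the recursion.** At $t=0$ we have $x_{u,0}=0$ and $\hat h_{u,0}=h_{u,0}$. By (C.2)–(C.4),

$$
\mathbb EH_{u,0}\le\tfrac12D_u(0)+\frac{\mathbb E\,Q_{u,0}(\xi_u)}{16\theta_0}.
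$$

Together with (C.1), this gives $\mathbb E\Psi_0\le2\Delta+2B\theta_0$. The schedule satisfies $\theta_t(1-\theta_t/2)\le\theta_{t+1}$, so induction in (C.10) yields

$$
\mathbb E\Psi_t\le2\Delta\prod_{s=0}^{t-1}(1-\theta_s)+2B\theta_t . \tag{C.11}
$$

For $t=t_0+k$, the product equals

$$
\Big(1-\frac2\gamma\Big)^{t_0}\frac{(\gamma-2)(\gamma-1)}{(\gamma+k-2)(\gamma+k-1)}\le e^{-t_0/(32N)}\frac{\gamma^2}{(\gamma+k)^2}.
$$

**Step 5: The global model.** Since $o_{u,t}=A_{u,t-1}(\hat h_{u,t}-h_{u,t})$, (C.3) gives $\|o_{u,t}\|_{M_u}^2\le H_{u,t}$. By smoothness, Young's inequality and (C.2),

$$
D_u(w_t)\le D_u(x_{u,t})+\tfrac12\|\nabla D_u(x_{u,t})\|_{M_u^{-1}}^2+\|o_{u,t}\|_{M_u}^2\le2D_u(x_{u,t})+H_{u,t}.
$$

Hence $F(w_t)-F(w_{\rm opt})\le2\Psi_t$ by (C.1). Combining this with (C.11) proves (9). ∎

### D. Proof of Theorem III.2

Each part constructs a distribution over admissible instances and bounds the average error of an arbitrary learner.

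**Part 1: Coverage.** Let $e$ be a unit vector in layer 1. Use exact gradients of

$$
F_u(w)=\tfrac{\rho_c}2\|w\|^2-b_u\langle e,w\rangle,\qquad b_u=s\sqrt{2\rho_c\Delta}+\Lambda(Z_u-\bar Z).
$$

Here $s$ is a uniform sign, and the $Z_u$ are independent standard Gaussians with average $\bar Z$. The initial gap is exactly $\Delta$. An output whose component along $e$ does not have the sign $s$ has error at least $\Delta$.

Condition on a depth sequence in which some user never reaches layer 1. The observations then depend on the instance through at most $U-1$ of the $b_u$. Any $U-1$ of the variables $Z_u-\bar Z$ have a nonsingular covariance. So the total variation distance between the observations under $s=1$ and $s=-1$ tends to zero as $\Lambda\to\infty$, uniformly over learners. The probability of a sign error tends to $1/2$, and therefore $\mathcal E_T\ge\Delta\pi_T/2$.

**Part 2: Noise.** We use Assouad's method [19], and may assume $V>0$. Take width $n=UL$ and assign one column to each pair $(u,l)$. Let $X_{u,l}$ be zero outside this column, and let that column be a unit vector in the range of $R_{u,l}-R_{u,l-1}$. The $X_{u,l}$ are orthonormal, and $X_{u,l}$ is supported on the first $l$ layers. Set

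$$
F_u(W)=\tfrac{\rho_c}2\|W\|^2-\sum_lb_{u,l}\langle X_{u,l},W\rangle,\qquad b_{u,l}=\pm\frac{\alpha\,\sigma_{u,l}}{\sqrt{Tq_{u,l}}},
$$

with independent uniform signs. The noise is $\sum_l\sigma_{u,l}Z_{u,l}X_{u,l}$, with fresh standard Gaussians in every round. It satisfies AS2, because $R_{u,k}X_{u,l}=\mathbf 1\{l\le k\}X_{u,l}$.

The initial gap equals $\alpha^2V/(2\rho_cT)$ for all signs. Choose $\alpha\le1/2$ so that this gap is $\min\{\Delta,V/(8\rho_cT)\}$.

An observation at depth $d$ is determined by the evaluation point and the scalars $b_{u,l}-\sigma_{u,l}Z_{u,l}$ with $l\ge d$. Reveal these scalars to the learner. Flipping the sign of one nonzero $b_{u,l}$ changes the law of all observations by a Kullback–Leibler divergence of

$$
Tq_{u,l}\cdot\frac{2b_{u,l}^2}{\sigma_{u,l}^2}=2\alpha^2\le\tfrac12 .
$$

By Pinsker's inequality, every estimate of this sign is wrong with probability at least $1/4$. A wrong sign of $\langle X_{u,l},\widehat W\rangle$ contributes at least $b_{u,l}^2/(2\rho_cU^2)$ to the error. Summing over $(u,l)$, the expected error is at least one quarter of the initial gap. This is the third term of (10).

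**Part 3: Curvature.** We adapt Nesterov's chain [15]. The random rotation, the dead zones and the split into odd and even links follow Woodworth and Srebro [18]. Delaying a chain by random masking follows [10].

Fix matrices $0\preceq K_u\preceq M_u/2$. Let $\beta>0$ be the largest eigenvalue of $\bar K=\operatorname{avg}_uK_u$, with unit eigenvector $a$. Call a round *informative* if some user $u$ computes a layer in which $K_u$ has a nonzero row, and let $q$ be the probability of this event. We claim that

$$
\mathcal E_T\ge\frac\Delta{40}\exp\Big(-4(2qT+1)\sqrt{\rho_c/\beta}\Big). \tag{D.1}
$$

*The instance.* Define $\lambda\in(0,1)$ by $\beta(1-\lambda)^2=4\rho_c\lambda$. Then

$$
\log(1/\lambda)=2\operatorname{arcsinh}\sqrt{\rho_c/\beta}\le2\sqrt{\rho_c/\beta}.
$$

Put $c=\sqrt{\Delta(1-\lambda)/\rho_c}$, $b=\rho_cc/(1-\lambda)$ and $k_0=\lfloor2qT\rfloor$. Fix a radius $\varrho>c\max_u\|K_u\|^{1/2}/\sqrt{1-\lambda^2}$.

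Let $v_1,\dots,v_J$ be a uniformly random orthonormal system in $\mathbb R^n$, with $J>2T+2$, and write $\ell_i=v_i-v_{i+1}$. For $\tau>0$ and $s\in\{0,1\}$, define

$$
\mathcal C_s=\big\{x:\|x\|\le\varrho,\ \ |\langle\ell_i,x\rangle|\le\tau\text{ for all }i<J\text{ with }i\equiv s\ (\mathrm{mod}\ 2)\big\},
$$

$$
\phi(x)=\tfrac14\operatorname{dist}^2(x,\mathcal C_0)+\tfrac14\operatorname{dist}^2(x,\mathcal C_1).
$$

The function $\phi$ is convex and 1-smooth. Its gradient at $x$ is determined by $x$ and the two projections of $x$. Use exact gradients of

$$
F_u(W)=\tfrac{\rho_c}2\|W\|^2+\sum_{\text{rows }x\text{ of }K_u^{1/2}W}\phi(x)-b\,a^TWv_1 .
$$

AS1 holds because $\rho_cI+K_u\preceq M_u$. The gradient is $\rho_cW-b\,av_1^T+K_u^{1/2}Y$, where the rows of $Y$ are gradients of $\phi$. A zero row of $K_u$ is also a zero row of $K_u^{1/2}$. Thus a round that is not informative depends on the instance only through $v_1$.

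*The minimizer.* Vectors $\ell_i$ of equal parity are orthogonal, and projecting onto their slabs does not increase the norm. Hence, for $\|x\|\le\varrho$,

$$
\phi(x)=\tfrac18\sum_{i<J}\big(|\langle\ell_i,x\rangle|-\tau\big)_+^2 .
$$

Let $W^\circ=c\sum_{i\le J}\lambda^{i-1}av_i^T$. As $\tau\to0$, the value and gradient of $F$ at $W^\circ$ converge to those of

$$
\tilde F(W)=\tfrac{\rho_c}2\|W\|^2+\tfrac18\sum_{i<J}\|W\ell_i\|_{\bar K}^2-b\,a^TWv_1 .
$$

By the choice of $\lambda$ and $b$,

$$
\nabla\tilde F(W^\circ)=-\tfrac\beta4c(1-\lambda)\lambda^{J-1}av_J^T,\qquad
\tilde F(W^\circ)=\tfrac12\langle\nabla\tilde F(W^\circ),W^\circ\rangle-\tfrac\Delta2 .
$$

Let $W^{\rm tail}$ be the part of $W^\circ$ with $i\ge k_0+2$. As $J\to\infty$, the gradient above tends to zero, and

$$
\tfrac{\rho_c}2\|W^{\rm tail}\|^2\to\frac{\Delta\,\lambda^{2(k_0+1)}}{2(1+\lambda)}\ge\frac\Delta4\lambda^{2(k_0+1)} .
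$$

Strong convexity bounds $\|W^\circ-W_{\rm opt}\|$ by $\|\nabla F(W^\circ)\|/\rho_c$, and $F(W^\circ)-\min F$ by $\|\nabla F(W^\circ)\|^2/(2\rho_c)$. Since $F(0)=0$, we can fix a large $J$ and then a small $\tau$ such that the initial gap is at most $\Delta$ and

$$
\|W-W^\circ\|\ge\|W^{\rm tail}\|\quad\Longrightarrow\quad F(W)-\min F\ge\frac\Delta8\lambda^{2(k_0+1)} . \tag{D.2}
$$

These choices do not depend on $n$ or on the $v_i$.

*One link per informative round.* Define $\phi_k$ like $\phi$, keeping only the constraints with $i\le k$. It depends only on $v_1,\dots,v_{k+1}$. Let $x_\perp$ be the component of $x$ orthogonal to $v_1,\dots,v_k$, and let $\epsilon=\min\{1/2,\tau/(4\varrho)\}$. We show that

$$
|\langle v_i,x\rangle|\le\epsilon\|x_\perp\|\ \text{ for all }i>k\quad\Longrightarrow\quad\nabla\phi(x)=\nabla\phi_k(x). \tag{D.3}
$$

Let $p$ be the projection of $x$ onto the truncated set of parity $s$. The origin is an interior point of this set, so the optimality conditions give

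$$
x=(1+\vartheta)p+\sum_{i\le k,\ i\equiv s}\alpha_i\ell_i
$$

for some $\vartheta\ge0$ and real $\alpha_i$. The component of $x$ orthogonal to $v_1,\dots,v_{k+1}$ therefore has norm at most $(1+\vartheta)\varrho$. By the hypothesis of (D.3), its norm is at least $\|x_\perp\|/2$.

An omitted $\ell_i$ of parity $s$ is orthogonal to the retained ones. Hence

$$
|\langle\ell_i,p\rangle|=\frac{|\langle\ell_i,x\rangle|}{1+\vartheta}\le\frac{2\epsilon\|x_\perp\|}{1+\vartheta}\le4\epsilon\varrho\le\tau .
$$

So $p$ lies in $\mathcal C_s$ and is also the projection onto $\mathcal C_s$. This proves (D.3), with no restriction on $\|x\|$.

Now condition on the depths and on the learner's randomness. Consider a modified run in which the $k$th informative round is answered using $\phi_k$. The at most $Um$ points at which $\phi_k$ is differentiated in that round are functions of $v_1,\dots,v_k$. Given these vectors,

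$$
\mathbb E\langle v_i,x\rangle^2=\frac{\|x_\perp\|^2}{n-k}\qquad\text{for }i>k .
$$

By Markov's inequality and (D.3), the modified run and the true run differ with probability at most $TUmJ/(\epsilon^2(n-T))$. We take $n$ large enough that this is at most $1/20$.

By Markov's inequality again, with probability at least $1/2$ there are at most $k_0$ informative rounds. The output $\widehat W$ of the modified run then depends on the instance only through $v_1,\dots,v_{k_0+1}$. Negating all the remaining vectors preserves their law, so $\langle\widehat W,W^{\rm tail}\rangle\le0$ with conditional probability at least $1/2$. In that case $\|\widehat W-W^\circ\|\ge\|W^{\rm tail}\|$.

Thus (D.2) applies to the true output with probability at least $\frac14-\frac1{20}=\frac15$. This proves (D.1).

*Choice of the matrices.* There are three cases, according to which term attains the maximum in (7).

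1. If $N=\sqrt{\bar\rho/\rho_c}$, take $K_u=M_u/2$ for all $u$. Then $\beta=\bar\rho/2\ge\rho_c$ and $q\le1$.
2. If $N=q_{u,l}^{-1}\sqrt{\|S_{u,l}\|/(U\rho_c)}$, let $K_u$ be $S_{u,l}/2$ padded with zeros, and let the other matrices vanish. By (2), $K_u\preceq M_u/2$. Here $q=q_{u,l}$ and $\beta=\|S_{u,l}\|/(2U)$. Since $N\ge1/q_{u,l}$, we have $\beta\ge\rho_c/2$.
3. If $N=1/q_{u,1}$, then $q_{u,1}\le1/\sqrt2$, because $N\ge\sqrt{\bar\rho/\rho_c}\ge\sqrt2$. Hence $\pi_T\ge(1-q_{u,1})^T\ge e^{-2T/N}$.

In the first two cases, (D.1) gives

$$
\mathcal E_T\ge\frac\Delta{40}\,e^{-4\sqrt2-8\sqrt2\,T/N}\ge c_0\Delta\,e^{-12T/N}.
$$

In the third case, the same conclusion follows from Part 1. This completes the proof of (10). ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

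[2] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-IID data," in *Proc. ICLR*, 2020.

[3] N. Lang, A. Cohen, and N. Shlezinger, "Stragglers-aware low-latency synchronous federated learning via layer-wise model updates," arXiv:2403.18375, 2024.

[4] A. Goren, N. Lang, N. Shlezinger, and A. Cohen, "Adaptive deadline and batch layered synchronized federated learning," arXiv:2505.23973, 2025.

[5] L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč, "SGD and Hogwild! Convergence without the bounded gradients assumption," in *Proc. ICML*, 2018.

[6] Z. Wang, K. Huang, K. H. Johansson, and S. Pu, "On federated averaging with partial participation under the ABC variance condition," arXiv:2611.14239, 2026.

[7] F. Hanzely, K. Mishchenko, and P. Richtárik, "SEGA: Variance reduction via gradient sketching," in *Proc. NeurIPS*, 2018.

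[8] F. Hanzely and P. Richtárik, "One method to rule them all: Variance reduction for data, parameters and many new methods," arXiv:1905.11266, 2019.

[9] M. Safaryan, F. Hanzely, and P. Richtárik, "Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization," arXiv:2102.07245, 2021.

[10] Y. He, X. Huang, and K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?" arXiv:2305.16297, 2023.

[11] G. Lan and Y. Zhou, "Random gradient extrapolation for distributed and stochastic optimization," arXiv:1711.05762, 2017.

[12] R. Szlendak, E. Gasanov, and P. Richtárik, "Understanding progressive training through the framework of randomized coordinate descent," arXiv:2306.03626, 2023.

[13] K. Gruntkowska, Y. Maziane, Z. Qu, and P. Richtárik, "Drop-Muon: Update less, converge faster," arXiv:2510.02239, 2025.

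[14] J. M. Robins, A. Rotnitzky, and L. P. Zhao, "Analysis of semiparametric regression models for repeated outcomes in the presence of missing data," *J. Amer. Statist. Assoc.*, vol. 90, pp. 106–121, 1995.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[16] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, vol. 22, no. 2, pp. 341–362, 2012.

[17] S. U. Stich, "Unified optimal analysis of the (stochastic) gradient method," arXiv:1907.04232, 2019.

[18] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
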